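# A Critical Particle Density for Importance Smoothing of Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel variational Monte Carlo (PVMC) draws $N$ independent particles at each of $T+1$ time-steps and weights every path through them. It is consistent for fixed $T$. We ask what it computes when the latent process is a $d$-dimensional diffusion and the time grid is refined. The critical number of particles is of order $T\log T$ for $d=2$ and $T^{d/2}$ for $d\ge3$. At this scale PVMC converges to a deterministic but wrong answer: the posterior conditioned never to enter the region where the proposal density is below a sharp threshold. Its unbiased likelihood estimate converges in probability to the likelihood of a killed diffusion. No factorised proposal makes that estimate consistent at the critical scale. In the plane we find the threshold exactly and show that proposals uniform on a tube are asymptotically optimal among all factorised proposals.

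## 1. Introduction

Many state space models are time-discretised stochastic differential equations. Their number of time-steps is chosen by the user, and a finer grid normally gives a better answer.

Brady, Nüsken and Li (2026) introduced PVMC to train state space models in parallel over time. Its span is logarithmic in $T$, which makes fine grids look cheap, and their prey-predator benchmark is a discretised planar diffusion. They prove consistency as $N\to\infty$ with $T$ fixed.

Refinement has two opposing effects on this smoother. The number of available paths, $N^{T+1}$, grows very quickly. But consecutive particles are drawn independently, while the posterior charges only paths with increments of order $T^{-1/2}$. We determine how these effects balance. The paper makes three contributions:

- We identify the continuous-time limit of PVMC for every $d\ge2$. Regions where the particle density exceeds a constant $\kappa_d$ cause no error, and regions where it is smaller act as absorbing walls.
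- We prove that $\kappa_2=1/(4\pi)$. For $d\ge3$ we prove that the threshold is sharp and lies within a factor $2d$ of $(2\pi e)^{-d/2}$.
- We optimise over all factorised proposals, including ones that depend arbitrarily on $T$. This gives the exact optimal error in the plane, and a necessary and sufficient particle count for every $d\ge2$.

Section 2 fixes the setting and Section 3 states the results. Section 4 covers earlier work, Section 5 gives an example, and Section 6 lists limitations. The proofs are in the appendices.

## 2. Background

**Importance smoothing:** Let $Q_{0:T}$ be the smoothing density on $(\mathbb R^d)^{T+1}$ and let $L=p(y_{0:T})$. Given positive proposal densities $V_t$, PVMC draws all $X_t^n\sim V_t$ independently. Its likelihood estimate satisfies

$$
\frac{\hat L^N}{L}=\frac1{N^{T+1}}\sum_{n_0,\dots,n_T=1}^N\frac{Q_{0:T}(X_0^{n_0},\dots,X_T^{n_T})}{\prod_t V_t(X_t^{n_t})}. \tag{1}
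$$

The smoother $Q^N_{0:T}$ gives each path a probability proportional to its summand. By linear interpolation we regard it as a random law on $\Omega=C([0,1],\mathbb R^d)$. The training objective is the evidence lower bound (ELBO) $\mathcal L^N_{\rm PVMC}=\mathbb E\log\hat L^N$.

**Discretised diffusions:** Let $\mathbb W$ be Wiener measure on $\Omega$ with Lebesgue measure as its initial distribution. The *skeleton* $\nu^T$ of a measure $\nu$ on $\Omega$ is its image under $\omega\mapsto(\omega_{t/T})_{t=0}^T$. We assume throughout that there is a probability measure $\Pi$ with

$$
\Pi\ll\mathbb W,\qquad \|Q_{0:T}-\Pi^T\|_{L^1}\to0\quad (T\to\infty). \tag{2}
$$

For example, take the Euler scheme for $dX=b(X)\,ds+dW$ with $b$ Lipschitz and an initial density of finite variance. Observe it at the grid points nearest to finitely many fixed times, with positive, bounded, continuous likelihoods. By Girsanov's theorem, the relative entropy of the diffusion with respect to the interpolated scheme is
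$$\tfrac12\mathbb E\int_0^1|b(X_s)-b(X_{\lfloor sT\rfloor/T})|^2ds\to0.$$
Pinsker's inequality and bounded convergence then give (2), with $\Pi$ the continuous-time posterior. Any constant non-degenerate diffusion matrix reduces to this case by a linear change of variables.

**Poisson processes:** We use the multivariate Mecke equation and the chaos expansion (Last and Penrose, 2017, Chapters 4 and 18). For a Poisson process $\eta$ with intensity measure $\Lambda$, put $D_zF(\eta)=F(\eta+\delta_z)-F(\eta)$, with iterates $D^j$. Every $F\in L^2$ is an orthogonal sum $\sum_{k\ge0}J_kF$, and

$$
\|J_kF\|_2^2=\frac1{k!}\int(\mathbb ED^kF)^2d\Lambda^k,\qquad
\frac1{j!}\int\mathbb E(D^jF)^2d\Lambda^j=\sum_k\binom kj\|J_kF\|_2^2. \tag{3}
$$

## 3. The continuous-time limit of PVMC

Let $d\ge2$ and $N=N(T)$. All limits are as $T\to\infty$. Define

$$
r_T=\begin{cases}\log T,&d=2,\\1,&d\ge3,\end{cases}\qquad
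\underline\kappa_d=\begin{cases}1/(4\pi),&d=2,\\(2\pi e)^{-d/2},&d\ge3.\end{cases}
$$

### 3.1 The limiting smoother

**Theorem 3.1.** *There is a constant $\kappa_d$, depending only on $d$, with*
$$\kappa_2=\frac1{4\pi},\qquad (2\pi e)^{-d/2}\le\kappa_d\le2d\,(2\pi e)^{-d/2}\quad(d\ge3),$$
*for which the following holds. Let $V_t=v(t/T,\cdot)$ with $v$ positive and continuous, and let $N/(T^{d/2}r_T)\to c\in(0,\infty]$. Put*
$$v_*(\omega)=\min_{0\le s\le1}v(s,\omega_s),\qquad \mathcal S=\{\omega:c\,v_*(\omega)>\kappa_d\},$$
*and suppose that $\Pi(cv_*=\kappa_d)=0$. Then:*

1. *$\hat L^N/L\to\Pi(\mathcal S)$ in probability.*
2. *If $\Pi(\mathcal S)>0$, then $Q^N_{0:T}(f)\to\Pi(f\mid\mathcal S)$ in probability for every bounded continuous $f$ on $\Omega$.*
3. *$\limsup\,(\mathcal L^N_{\rm PVMC}-\log L)\le\log\Pi(\mathcal S)$.*

*Proof.* See Appendix D. ∎

The condition $\Pi(cv_*=\kappa_d)=0$ excludes at most countably many $c$.

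**Remark 3.1.** If $0<\Pi(\mathcal S)<1$, any fixed number of independent runs will eventually agree with each other on a wrong answer. The estimate remains unbiased only because of increasingly rare, very large values. The excluded region is also far from empty: every fixed ball in it contains a number of particles proportional to $N$.

### 3.2 The best factorised proposal

A learned proposal can depend on $T$ and vary on arbitrarily small scales, so Theorem 3.1 does not by itself limit what learning can achieve.

A *tube of size $a$* is a Borel set $D\subset[0,1]\times\mathbb R^d$ whose sections $D_s$ have volume at most $a$. Define
$$\Psi(a)=\sup_{D\text{ of size }a}\Pi(\omega_s\in D_s\text{ for a.e. }s),\qquad H_T=\sup_{V_0,\dots,V_T}\mathbb E\min(\hat L^N/L,1).$$
The second supremum is over all positive densities. By unbiasedness, $2(1-H_T)$ is the infimum of the mean absolute error $\mathbb E|\hat L^N/L-1|$. We write $\Psi(a\pm)$ for the one-sided limits of the non-decreasing function $\Psi$.

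**Theorem 3.2.** *If $N/(T^{d/2}r_T)\to c\in(0,\infty)$, then*
$$\Psi\big((c/\kappa_d)-\big)\le\liminf H_T\le\limsup H_T\le\Psi\big((c/\underline\kappa_d)+\big),$$
*and*
$$\limsup\ \sup_{V_0,\dots,V_T}(\mathcal L^N_{\rm PVMC}-\log L)\le\log\Psi\big((c/\underline\kappa_d)+\big).$$
*The lower bound is approached by proposals that are uniform on one set at each time, apart from an arbitrarily small Gaussian component. In particular, for $d=2$,*
$$H_T\to\Psi(4\pi c)$$
*for all but countably many $c$.*

*Proof.* See Appendix E. ∎

Thus for $d\ge3$ no factorised proposal saves more than a factor $2d$ in particles over uniform ones.

**Corollary 3.3.** *Suppose that $\omega_0$ has an everywhere positive density under $\Pi$. There are factorised proposals for which $\hat L^N/L\to1$ in probability if and only if*
$$\frac N{T\log T}\to\infty\quad(d=2),\qquad \frac N{T^{d/2}}\to\infty\quad(d\ge3).$$

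*Proof.* See Appendix E. ∎

## 4. Related work

Our question comes from Monte Carlo smoothing, while the tools come mostly from directed polymers.

The estimator (1) is an instance of tensor Monte Carlo (Aitchison, 2019) and of the product-form estimators of Kuntz, Crucinio and Johansen (2022). The limit theorems of Kuntz et al., like those of Brady et al., fix the number of factors. Corenflos, Chopin and Särkkä (2022) point out that independent proposals inflate the variance for strongly time-dependent processes. By contrast, particle filters with suitable resampling have a continuous-time limit for fixed $N$ (Chopin, Singh, Soto and Vihola, 2022). We know of no earlier identification of the limit of (1) under refinement.

The sum (1) is the partition function of a directed polymer whose environment is the particle cloud. For homogeneous lattice polymers in the plane, the logarithmic critical scale is due to Caravenna, Sun and Zygouras (2017). Berger, Caravenna and Turchi (2025) prove sharp extinction bounds beyond it. For $d\ge3$, Comets and Yoshida (2006) prove diffusivity in weak disorder, and Junk and Lacoin (2024) prove that the transition is sharp. Proposition C.1 is the counterpart of these results for a Poisson cloud and a diffuse initial state. We prove it directly, since the lattice theorems do not cover that model. To our knowledge, the absorbing-wall limit and the optimisation over all inhomogeneous environments are new.

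Several techniques are borrowed:

- Size-biasing by planting a path follows Birkner (2004). It leads to a detection problem like that of Arias-Castro, Candès, Helgason and Zeitouni (2008).
- The multilinear statistic in Appendix B adapts that of Berger and Lacoin (2017). We reweight it so that it gives the sharp constant for arbitrary intensities.
- Appendix C uses the fractional moment idea of Evans and Derrida (1992), coarse-graining as in Lacoin (2010), and the damping of high-degree terms by noise (Benjamini, Kalai and Schramm, 1999).

## 5. Example

Let $d=2$ and let $\Pi$ be the stationary law of $dX=-\frac12X\,ds+dW$, with no observations. Its marginals are $\mathcal N(0,I)$. Take $N\sim cT\log T$, with $c$ outside the countable exceptional set.

**Exact marginals:** The natural proposal is $V_t=\mathcal N(0,I)$. For this choice,
$$\mathcal S=\{\max_s|\omega_s|^2<2\log(2c)\}.$$
If $c<1/2$, the likelihood estimate tends to zero. If $c>1/2$, the smoother is confined to a disc. Considering time zero alone shows that the lost mass $1-\Pi(\mathcal S)$ is at least $1/(2c)$.

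**A uniform proposal:** A proposal that is nearly uniform on a centred disc of area just below $4\pi c$ keeps the paths in that disc. By the Gaussian tail of $\max_s|\omega_s|$, the lost mass is at most $e^{-(2+o(1))c}$ as $c\to\infty$.

A limiting relative error $\varepsilon$ therefore needs $c\ge1/(2\varepsilon)$ with the exact marginals, but only $c=(\frac12+o(1))\log(1/\varepsilon)$ with the disc.

## 6. Conclusion

At the critical particle count, PVMC smooths a diffusion that is killed wherever the proposal is too thin. In the plane, the best use of a fixed budget is to hold the particle density just above the threshold on a tube of maximal posterior probability.

Our ELBO bounds are one-sided, and we do not determine $\kappa_d$ exactly for $d\ge3$. Assumption (2) excludes a deterministic initial state, general state-dependent noise, and observations of fixed precision at every grid point. In particular, the theorems do not apply directly to the prey-predator benchmark of Brady et al.

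## A. Reduction to Poisson clouds

From now on, skeletons and particles are rescaled by $\sqrt T$. Brownian increments then have density $p_1$, where $p_t$ is the $\mathcal N(0,tI)$ density. The proposals become $\tilde V_t(x)=T^{-d/2}V_t(x/\sqrt T)$, and (1) is unchanged.

We identify a finite measure $\mu$ on $(\mathbb R^d)^{T+1}$ with its density. We write $|\mu|$ for its mass and $\mu_I$ for its marginal on a set $I$ of times. Let $Z^N(\mu)$ be the right side of (1) with $\mu$ in place of $Q_{0:T}$.

An *intensity* is a positive function $\lambda(t,x)=\lambda_t(x)$, with each $\lambda_t$ the sum of a constant and an integrable function. It may depend on $T$. For independent Poisson processes $\eta_t$ with intensities $\lambda_t$, put
$$Z_\lambda(\mu)=\sum_{x_0\in\eta_0,\dots,x_T\in\eta_T}\frac{\mu(x_{0:T})}{\prod_t\lambda_t(x_t)}.$$
Both $Z^N$ and $Z_\lambda$ are positive, linear in $\mu$, and have mean $|\mu|$. Let $h^N(\mu)$ and $h_\lambda(\mu)$ denote $\mathbb E\min(Z(\mu),|\mu|)$ in the two models.

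For a sequence $\mu=\mu_T$ of bounded mass, we say that:

- $\mu$ is *retained* if $Z(\mu)-|\mu|\to0$ in $L^1$, or equivalently $|\mu|-h(\mu)\to0$;
- $\mu$ is *lost* if $Z(\mu)\to0$ in probability, or equivalently $h(\mu)\to0$.

Both properties are preserved by finite sums, and loss passes to smaller measures. Since $\mathbb E|Z(\mu)-Z(\mu')|\le\|\mu-\mu'\|_1$, both are also preserved under approximation with arbitrarily small $\limsup_T\|\mu-\mu'\|_1$.

Let $U_T$ be the law of the $T$-step walk with step density $p_1$ started uniformly in $[0,\sqrt T)^d$. For an integer $M$, let
$$U_T^M(x_{0:T})=MT^{-d/2}\,\mathbf 1\{|x_0|_\infty\le M\sqrt T\}\prod_{t=1}^Tp_1(x_t-x_{t-1}).$$
This is $M$ times a sum of $(2M)^d$ translates of $U_T$. Any finite $\nu\ll\mathbb W$ is the increasing limit of the measures $\nu\wedge M\mathbb W|_{\{|\omega_0|_\infty\le M\}}$, whose skeletons are at most $U_T^M$. We call this approximation *truncation*.

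Write $\eta+x$ for the cloud with the point $x_t$ added at each time $t$.

**Lemma A.1.** *For $F\ge0$,*
$$\mathbb E[Z_\lambda(\mu)F(\eta)]=\int\mu(dx)\,\mathbb EF(\eta+x).$$
*Hence $\mu$ is lost if there are events $A$ with $\mathbb P(\eta\in A)\to0$ and $\int\mu(dx)\,\mathbb P(\eta+x\notin A)\to0$.*

*Proof.* The identity is the Mecke equation. It shows that $\mathbb E[Z_\lambda(\mu)\mathbf 1_{A^c}]\to0$. ∎

**Lemma A.2.**

1. *If $\lambda_t(x_t)\le\lambda'_t(x_t)$ for all $t$ and $\mu$-almost every $x$, then $h_\lambda(\mu)\le h_{\lambda'}(\mu)$.*
2. *For an interval $I$ of times, $h_\lambda(\mu)\le h_\lambda(\mu_I)$, where the right side uses only the layers in $I$.*
3. *The quantity $h^N(\mu)$ is non-decreasing in $N$. If $N/T\to\infty$ and $0<\epsilon<1$, then*
$$h_{(1-\epsilon)N\tilde V}(\mu)-o(1)\le h^N(\mu)\le h_{(1+\epsilon)N\tilde V}(\mu)+o(1).$$

*Proof.* (1) Only points in $\{\lambda\le\lambda'\}$ matter. There, obtain $\eta$ from $\eta'$ by keeping each point with probability $\lambda/\lambda'$. Then $\mathbb E[Z_\lambda\mid\eta']=Z_{\lambda'}$, and Jensen's inequality applies.

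(2) Apply Jensen's inequality to $\mathbb E[Z_\lambda(\mu)\mid\eta_t,\,t\in I]=Z_\lambda(\mu_I)$.

(3) Let $Z^{(n_t)}$ use $n_t$ particles at time $t$. It is the average of the estimators built from all subsets of given smaller sizes. So the corresponding $h$ is non-decreasing in each $n_t\ge1$.

Now take the $n_t$ independent and Poisson with mean $N'=(1\pm\epsilon)N$, setting $Z^{(n_t)}=|\mu|$ if some $n_t=0$. Then
$$Z_{N'\tilde V}=Z^{(n_t)}\prod_t(n_t/N').$$
The product has mean one and variance $(1+1/N')^{T+1}-1\to0$, so the two estimators differ by $o(1)$ in $L^1$. By Chebyshev's inequality, all $n_t$ lie on the same side of $N$ as $N'$ with probability $1-O(T/N)$. ∎

## B. Loss under an arbitrary intensity

**Proposition B.1.** *Let $0<\rho<\underline\kappa_d$. There are integers $\ell=o(T)$ and probability measures $\chi$ on $\{0,\dots,\ell\}\times\mathbb R^d$ with the following property. For any intensities $\lambda$, put*
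$$\bar\lambda(z)=\int\lambda(z+w)\chi(dw),\qquad G=\{(t,x):t\le T-\ell,\ \bar\lambda(t,x)\le\rho r_T\}.$$
*For every $M$ and $\delta>0$, the restriction of $U_T^M$ to paths with at least $\delta T$ visits to $G$ is lost under $\lambda$.*

In both cases below we construct the event required by Lemma A.1. The planted path $x$ has law $U_T^M/|U_T^M|$ and is independent of $\eta$.

### B.1 Proof for $d=2$

Choose $\epsilon\in(0,1)$ with $4\pi\rho<(1-\epsilon)^2$, and set
$$u=\lfloor T^{1-\epsilon}\rfloor,\quad k=\lceil(\log\log T)^2\rceil,\quad \ell=ku,\quad \beta=(1-\epsilon)^{-k/4}.$$
Then $\beta$ grows faster than every power of $\log T$, while $(C\log T)^{Ck}=T^{o(1)}$ for every fixed $C$. Put
$$q(t,x)=p_t(x)\mathbf 1\{1\le t\le u\},\qquad R=\sum_t\int q(t,x)^2dx=\sum_{t=1}^u\frac1{4\pi t}.$$
Let $Y_0=0,Y_1,\dots$ be the space-time random walk with step density $q^2/R$. Take $\chi$ to be the average of the laws of $Y_0,\dots,Y_k$.

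Keep $G$ fixed and replace $\lambda$ by $\lambda+1$, as Lemma A.2(1) permits. Now $\lambda\ge1$, and $\bar\lambda\le(1-\epsilon)R$ on $G$ for large $T$. Let $G'=G\cap\{|x|_\infty\le\sqrt T\log T\}$. With probability tending to one, all visits of the planted path to $G$ are in $G'$.

For space-time points $z_i=(t_i,\xi_i)$, define
$$f(z_0,\dots,z_k)=\mathbf 1_{G'}(z_0)\prod_{i=1}^kq(z_i-z_{i-1})\prod_{i=0}^k\lambda(z_i)^{-1/2},$$
$$F(\eta)=\sum_{t_0<\dots<t_k}\int f\,\prod_{i=0}^k\big(\eta_{t_i}(d\xi_i)-\lambda_{t_i}(\xi_i)d\xi_i\big).$$
The layers are independent, so the summands are orthogonal. The Poisson isometry gives
$$\mathbb EF(\eta)^2=\sum_{t_0<\dots<t_k}\int f^2\prod_i\lambda(z_i)\,d\xi_i\le8T^2(\log T)^2R^k. \tag{4}$$
Hence $A=\{F>TR^{k/2}\beta\}$ has probability tending to zero.

After planting, expand the product:
$$F(\eta+x)=F(\eta)+W+\sum_{\emptyset\ne J\subsetneq\{0,\dots,k\}}F_J.$$
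In $W$ every point is taken from $x$. In $F_J$ the points indexed by $J$ are integrated against $\eta-\lambda$, and the others are taken from $x$.

**The planted term:** Write $W=\sum_tw_t$, where $w_t$ collects the terms with $t_0=t$. Averaging over the future of the walk turns each factor $q$ into $q^2$. So if $z=(t,x_t)\in G'$,
$$\mathbb E[w_t\mid x_{0:t}]=R^k\,\mathbb E\prod_{i=0}^k\lambda(z+Y_i)^{-1/2}\ge R^k\,\bar\lambda(z)^{-(k+1)/2}\ge R^{(k-1)/2}\beta^2. \tag{5}$$
The first inequality is the arithmetic–geometric mean inequality followed by Jensen's inequality.

Also $0\le w_t\le(2R)^k$, and $w_t$ is determined by $x_{0:t+\ell}$. The differences $w_t-\mathbb E[w_t\mid x_{0:t}]$ are therefore orthogonal at lags of at least $\ell$. Their sum has second moment at most $2\ell(T+1)(2R)^{2k}=T^{2-\epsilon+o(1)}$.

**The mixed terms:** Fix $x$. Let $g_J(z_J)$ be the sum of $\prod_iq(z_i-z_{i-1})$ over the times $t_i\in\{0,\dots,T\}$, $i\notin J$, with $\xi_i=x_{t_i}$ for those indices. Since $\lambda\ge1$,
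$$\mathbb E[F_J^2\mid x]\le\sum_{t_J}\int g_J^2\,d\xi_J.$$
Put $H=1+\log T$. Let $\Phi_J$ be the product of $(t_j-t_i)^{-1}$ over consecutive elements $i<j$ of $J$. The bounds
$$q(t,\cdot)\le\frac1t,\qquad\sum_{t=1}^T\frac1t\le H,\qquad\sum_{0<s<t}\frac1{s(t-s)}\le\frac{2H}t$$
give $g_J\le(2H)^k\Phi_J$.

Use this bound for one factor of $g_J^2$. In the other factor, integrate out $\xi_J$ by the Chapman–Kolmogorov equation. This leaves heat kernels between consecutive indices of $J^c$, whose product is at most $\Phi_{J^c}$. Thus
$$\mathbb E[F_J^2\mid x]\le(2H)^k\sum_{t_0<\dots<t_k\le t_0+\ell}\Phi_J\Phi_{J^c}\le(2H)^k\,(T+1)\,2\ell\,H^{k-1}=T^{2-\epsilon+o(1)}.$$
Here the first time in $J$ has at most $T+1$ choices, the first time in $J^c$ has at most $2\ell$, and each other time contributes a factor at most $H$. There are only $T^{o(1)}$ sets $J$, so $\sum_JF_J=o_P(T)$.

Combine these estimates with (4) and (5). On the event that $x$ visits $G'$ at least $\delta T$ times,
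$$F(\eta+x)\ge TR^{k/2}\big(\delta R^{-1/2}\beta^2-O_P(\log T)\big).$$
This exceeds $TR^{k/2}\beta$ outside an event of vanishing probability. ∎

### B.2 Proof for $d\ge3$

Write $\rho=\theta^3\underline\kappa_d$ with $\theta<1$. Let $\ell=\lfloor\sqrt T\rfloor$, and let $\chi$ be the average over $1\le i\le\ell$ of the laws of $(i,x_i-x_0)$.

Let $A$ be the event that there are $t\le T-\ell$ and points $\xi_i\in\eta_{t+i}$, $1\le i\le\ell$, with $|\xi_1|_\infty\le T$ and
$$\prod_{i=1}^\ell\lambda_{t+i}(\xi_i)\le\theta^\ell\prod_{i=2}^\ell p_1(\xi_i-\xi_{i-1}). \tag{6}$$
By the Mecke equation, the expected number of such configurations is at most $T(2T)^d\theta^\ell\to0$.

Condition on $x_{0:t}$ with $(t,x_t)\in G$. By Markov's inequality,
$$\frac1\ell\sum_{i=1}^\ell\lambda_{t+i}(x_{t+i})\le\theta^2\underline\kappa_d$$
with probability at least $1-\theta$. Since $\int p_1\log p_1=\log\underline\kappa_d$, the law of large numbers gives
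$$\prod_{i=2}^\ell p_1(x_{t+i}-x_{t+i-1})\ge(\theta\underline\kappa_d)^\ell$$
with probability tending to one. By the arithmetic–geometric mean inequality, the next $\ell$ planted points therefore satisfy (6) with probability at least $(1-\theta)/2$ for large $T$.

Start a trial at the first visit to $G$. Start each later trial at the first visit at least $\ell$ steps after the previous start. A path with $\delta T$ visits has at least $\delta T/\ell$ trials. By the strong Markov property, the probability that it has this many and that all fail is at most $((1+\theta)/2)^{\delta T/\ell}\to0$. Finally, the path stays in $[-T,T]^d$ with probability tending to one. ∎

## C. The threshold for constant intensity

**Proposition C.1.** *There is a constant $\kappa_d$, with the value or bounds in Theorem 3.1, such that under the constant intensity $\rho r_T$ every sequence $\mu\le U_T^M$ is retained if $\rho>\kappa_d$ and lost if $\rho<\kappa_d$.*

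### C.1 A moment bound and the case $d=2$

Let $\lambda$ be constant and $0<\gamma\le1$. Split paths according to the set $I$ of times at which they use a planted point. This shows that $Z_\lambda(\mu)$, evaluated on $\eta+x$, has mean $\sum_I\lambda^{-|I|}\mu_I(x_I)$. Lemma A.1, Jensen's inequality and subadditivity of $s\mapsto s^\gamma$ give
$$\mathbb EZ_\lambda(\mu)^{1+\gamma}\le|\mu|^{1+\gamma}+\sum_{I\ne\emptyset}\lambda^{-\gamma|I|}\int\mu_I^{1+\gamma}. \tag{7}$$
Every one-time marginal of $U_T^M$ is bounded by $MT^{-d/2}$. Summing over the first time in $I$ and the subsequent gaps,
$$\sum_{|I|=j}\int\mu_I^{1+\gamma}\le C_MT^{1-d\gamma/2}R_{T,\gamma}^{\,j-1},\qquad R_{T,\gamma}=\sum_{t=1}^T\int p_t^{1+\gamma}=\sum_{t=1}^T\frac{(2\pi t)^{-d\gamma/2}}{(1+\gamma)^{d/2}}. \tag{8}$$

For $d=2$ we have $R_{T,1}\sim(\log T)/(4\pi)$. If $\rho>1/(4\pi)$, then (7) and (8) yield
$$\operatorname{Var}Z_{\rho\log T}(\mu)\le\frac{C_M}{\rho\log T-R_{T,1}}\to0.$$
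If $\rho<1/(4\pi)$, apply Proposition B.1, in which $G$ now contains every point with $t\le T-\ell$. This proves Proposition C.1 for $d=2$.

### C.2 Definition of $\kappa_d$ for $d\ge3$

Let $\mathcal U$ be the set of $\rho$ for which $\{Z_\rho(U_T)\}_{T\ge1}$ is uniformly integrable, and put $\kappa_d=\inf\mathcal U$. Proposition B.1 gives $\kappa_d\ge\underline\kappa_d$, because mean-one variables that tend to zero in probability are not uniformly integrable.

For the upper bound take $\gamma=2a/d$ with $1<a\le d/2$. By (7) and (8), $\rho\in\mathcal U$ whenever $\rho^\gamma>R_{\infty,\gamma}$. Since $\log(1+\gamma)\ge\gamma-\gamma^2/2$,
$$\kappa_d\le(2\pi e)^{-d/2}\,e^{a/2}\zeta(a)^{d/(2a)}.$$
For $d=3$, take $a=3/2$ and note that $e^{3/4}\zeta(3/2)<6$. For $d\ge4$, take $a=\log_2d$. Then $\zeta(a)\le1+3/d$, so $e^{a/2}\zeta(a)^{d/(2a)}\le d^{3/4}e^{3/4}\le2d$.

### C.3 Retention above $\kappa_d$

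Let $\rho>\kappa_d$. Choose $\rho'\in\mathcal U$ with $\theta=\rho'/\rho<1$. Write $\eta=\eta'+\eta''$ with independent clouds of intensities $\rho'$ and $\rho-\rho'$. Put
$$A=\{Z_\rho(\mu)>|\mu|\},\qquad f(\eta')=\mathbb P(\eta\in A\mid\eta').$$
By Lemma A.1,
$$|\mu|-h_\rho(\mu)=\mathbb E\big[(Z_\rho(\mu)-|\mu|)\mathbf 1_A\big]=\int\mu(dx)\,\mathbb E[f(\eta'+x)-f(\eta')]. \tag{9}$$

We have $\mathbb ED^kf=\mathbb ED^k\mathbf 1_A$, so (3) gives $\|J_kf\|_2^2=\theta^k\|J_k\mathbf 1_A\|_2^2$. Fix $K$ and let $g=\sum_{k\le K}J_kf$. Then $\|g\|_2\le1$ and $\|f-g\|_2\le\theta^{K/2}$.

Differences of $g$ of order above $K$ vanish, so
$$g(\eta'+x)-g(\eta')=\sum_{1\le|I|\le K}D^{|I|}_{x_I}g(\eta').$$
By the Cauchy–Schwarz inequality, (3), and (8) with $\gamma=1$,
$$\int\mu(dx)\,\mathbb E|g(\eta'+x)-g(\eta')|\le2^{K/2}\Big(\sum_{1\le|I|\le K}(\rho')^{-|I|}\int\mu_I^2\Big)^{1/2}\to0.$$

Since $0\le f\le1$,
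$$|f(\eta'+x)-f(\eta')|\le\min(|f-g|,1)(\eta'+x)+|g(\eta'+x)-g(\eta')|+|f-g|(\eta').$$
Write $Z'=Z_{\rho'}(\mu)$. By Lemma A.1, the first term integrates to $\mathbb E[Z'\min(|f-g|,1)]$. Hence for every $b>0$, the upper limit of (9) is at most
$$(b+|U_T^M|)\,\theta^{K/2}+\sup_T\mathbb E[Z'\mathbf 1\{Z'>b\}].$$
The mass $|U_T^M|$ does not depend on $T$, and the variables $Z'$ are uniformly integrable because $\rho'\in\mathcal U$. Let $K\to\infty$ and then $b\to\infty$.

### C.4 Loss below $\kappa_d$

Let $\rho<\kappa_d$, so that $\rho\notin\mathcal U$. There is $\epsilon>0$ such that for every $b$ one can find $n$ with
$$\mathbb E[Z_\rho(U_n)\mathbf 1_B]\ge\epsilon,\qquad B=\{Z_\rho(U_n)>b\}. \tag{10}$$
Also $\mathbb P(B)\le1/b$. Put $\alpha=\epsilon(2\pi e)^{-d/2}/2$, choose $b$ with $b^\alpha>2^{5d+1}$, and fix the corresponding $n$.

Let $m=\lfloor T/(2n)\rfloor$. For $0\le j<m$ and $w\in\mathbb Z^d$, let $B_{j,w}$ be $B$ translated by $(2j+1)n$ in time and $w\sqrt n$ in space. Events with different $j$ depend on disjoint layers.

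Call $(w_0,\dots,w_{m-1})$ *admissible* if $|w_0|_1+\sum_j|w_{j+1}-w_j|_1\le3dm$. There are at most $2^{dm}\binom{4dm}{dm}\le2^{5dm}$ admissible sequences. Let $A$ be the event that, for one of them, at least $\alpha m$ of the events $B_{j,w_j}$ occur. Then
$$\mathbb P(\eta\in A)\le2^{5dm}\,2^m\,b^{-\alpha m}\to0.$$

Now plant $x\sim U_T^M/|U_T^M|$ and set $w_j=\lfloor x_{2jn}/\sqrt n\rfloor$ coordinatewise. We have $|w_0|_1=o(m)$. The increments $|w_{j+1}-w_j|_1$ are bounded by i.i.d. variables of mean $d(1+2/\sqrt\pi)<3d$. So this sequence is admissible with probability tending to one.

Condition on the path and the cloud up to time $2jn$. On the cell $\sqrt n(w_j+[0,1)^d)$, the density of $x_{(2j+1)n}$ is at least $(2\pi e)^{-d/2}n^{-d/2}$. By (10) and Lemma A.1, the conditional probability that $\eta+x\in B_{j,w_j}$ is therefore at least $2\alpha$.

The Azuma–Hoeffding inequality gives $\mathbb P(\eta+x\in A)\to1$. By Lemma A.1, $U_T^M$ is lost. This completes the proof of Proposition C.1. ∎

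## D. Proof of Theorem 3.1

Since $N/T\to\infty$, Lemma A.2(3) applies. Let $\nu\ll\mathbb W$ be finite.

**If $\nu$ is carried by $\mathcal S$, then $\nu^T$ is retained:** By truncation and monotone approximation, we may assume that $\nu\le M\mathbb W$ and that $\nu$ is carried by
$$\{\|\omega\|_\infty\le M,\ cv_*\ge\kappa_d+1/M\}.$$
For small $\epsilon$ and large $T$, we then have $(1-\epsilon)N\tilde V_t\ge\rho r_T$ along all these skeletons, for some $\rho>\kappa_d$. When $c=\infty$, this holds because $v$ is bounded below on compact sets. Proposition C.1 and Lemma A.2(1),(3) give the claim.

**If $\nu$ is carried by $\{cv_*<\kappa_d\}$, then $\nu^T$ is lost:** By continuity, each such path stays in a closed rational ball $B$ throughout a closed rational interval $I$ of positive length, with $\max_{I\times B}cv<\kappa_d$. There are countably many pairs $(I,B)$. We may therefore assume that $\nu\le M\mathbb W$ and that one pair serves for all paths.

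Suppose $I$ contains $T'+1$ grid times. Then $T'\sim|I|T$ and $r_{T'}\sim r_T$. The marginal of $\nu^T$ on these times is at most $U_{T'}^{M'}$ for a fixed $M'$. Along its paths, $(1+\epsilon)N\tilde V_t\le\rho r_{T'}$ for small $\epsilon$, large $T$ and some $\rho<\kappa_d$. Proposition C.1 and all three parts of Lemma A.2 give the claim.

**Statements 1 and 2:** Let $f\ge0$ be bounded and continuous, and let $f_T$ be its value on interpolated skeletons. By (2) and bounded convergence, $\|f_TQ_{0:T}-(f\Pi)^T\|_1\to0$. Applying the two claims to the restrictions of $f\Pi$ to $\mathcal S$ and $\mathcal S^c$ gives
$$\frac{\hat L^N}L\,Q^N_{0:T}(f)=Z^N(f_TQ_{0:T})\to\Pi(f\mathbf 1_{\mathcal S})$$
in probability. Take $f=1$ for statement 1, and divide for statement 2.

**Statement 3** follows from the next lemma with $\Gamma=\mathcal S$. ∎

**Lemma D.1.** *If the skeleton of $\Pi|_{\Gamma^c}$ is lost, then*
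$$\limsup\mathbb E\min(\hat L^N/L,1)\le\Pi(\Gamma),\qquad\limsup\mathbb E\log(\hat L^N/L)\le\log\Pi(\Gamma).$$

*Proof.* Put $Z'=Z^N((\Pi|_\Gamma)^T)$, which has mean $\Pi(\Gamma)$. By (2), $\hat L^N/L\le Z'+Z''$, where $Z''\ge0$ is bounded in $L^1$ and tends to zero in probability. The first bound follows. For $\delta>0$, Jensen's inequality gives
$$\mathbb E\log(\hat L^N/L)\le\log(\Pi(\Gamma)+\delta)+\mathbb E\log(1+Z''/\delta).$$
The last integrand is uniformly integrable, so its expectation tends to zero. Let $\delta\downarrow0$. ∎

## E. Proofs of the results in Section 3.2

For a tube $D$, write $\Gamma_D=\{\omega:\omega_s\in D_s\text{ for a.e. }s\}$. The next two lemmas use the original spatial units.

**Lemma E.1.** *If $D$ has size $a$, then every one-time marginal of $\Pi|_{\Gamma_D}$ is carried by a set of volume $a$.*

*Proof.* For finite $\nu\ll\mathbb W$, the marginal density $\nu_s$ is $L^1$-continuous in $s$. To see this, it suffices by approximation to take $d\nu/d\mathbb W=g(\omega_{s_1},\dots,\omega_{s_j})$ with $g\ge0$ continuous and compactly supported. Then $\nu_s(x)=\mathbb Eg((x+W_{s_i}-W_s)_i)$ for a Brownian motion $W$, and Scheffé's lemma applies.

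For $\nu=\Pi|_{\Gamma_D}$, Fubini's theorem gives $|\{\nu_s>0\}|\le a$ for almost every $s$. This bound passes to $L^1$ limits, by Fatou's lemma along an almost everywhere convergent subsequence. ∎

**Lemma E.2.** *Let $D_t^T$ be Borel sets of volume at most $a$, and put $O_T(\omega)=T^{-1}\sum_{t<T}\mathbf 1\{\omega_{t/T}\in D_t^T\}$. Every subsequence has a further subsequence along which $O_T\to O$ in $\Pi$-probability, where $0\le O\le1$ and $\Pi(O=1)\le\Psi(a)$.*

*Proof.* Let $\phi_T(s,\cdot)$ be the indicator of $D^T_{\lfloor sT\rfloor}$. Pass to a subsequence with $\phi_T\to\phi$ weak-star in $L^\infty$. Then $0\le\phi\le1$, and $\int\phi(s,x)dx\le a$ for almost every $s$. Put $O=\int_0^1\phi(s,\omega_s)ds$. After a null set of times is deleted, $D=\{\phi=1\}$ is a tube of size $a$ and $\{O=1\}=\Gamma_D$.

Consider Brownian motion with a standard Gaussian initial state. Under its law, $\mathbb EO_T^2$, $\mathbb EO_TO$ and $\mathbb EO^2$ are, up to $O(1/T)$, integrals of $\phi_T\otimes\phi_T$, $\phi_T\otimes\phi$ and $\phi\otimes\phi$ against two-time densities with rounded or unrounded times. By Scheffé's lemma, these densities have the same limit in $L^1(ds\,dx\,ds'\,dx')$. All three tensor products are bounded and converge weak-star to $\phi\otimes\phi$.

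Hence $\mathbb E(O_T-O)^2\to0$. Since $\Pi$ is absolutely continuous with respect to this Brownian law, $O_T\to O$ in $\Pi$-probability. ∎

### E.1 Proof of Theorem 3.2

**Lower bound:** Let $a<c/\kappa_d$, let $D$ have size $a$, and put $\nu=\Pi|_{\Gamma_D}$. By Lemma E.1, each $\nu_s$ is carried by a set $D'_s$ of volume $a$. Take
$$V_t=(1-\epsilon)\,\mathrm{Unif}(D'_{t/T})+\epsilon\,\mathcal N(0,I).$$
For small $\epsilon$ and large $T$, along $\nu^T$-almost every path,
$$(1-\epsilon)N\tilde V_t\ge(1-\epsilon)^2NT^{-d/2}/a\ge\rho r_T$$
for some $\rho>\kappa_d$. By truncation, Proposition C.1 and Lemma A.2, $\nu^T$ is retained. With (2), this gives $\liminf H_T\ge\Pi(\Gamma_D)$. Take the supremum over $D$ and $a$.

**Upper bounds:** Fix any sequence of proposals and any $a>c/\underline\kappa_d$. Choose $\rho<\underline\kappa_d$ and $\epsilon\in(0,1)$ with $(1+\epsilon)c/\rho<a$.

Apply Proposition B.1 to $\lambda=(1+\epsilon)N\tilde V$. For $t\le T-\ell$ we have $\int\bar\lambda(t,x)dx=(1+\epsilon)N$. By Markov's inequality,
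$$D_t^T=\{x:\bar\lambda(t,\sqrt Tx)>\rho r_T\}$$
has volume at most $a$ for large $T$. Set $D_t^T=\emptyset$ for $t>T-\ell$.

Given any subsequence, pass to a further one as in Lemma E.2. A path with $O_T\le1-2\delta$ visits $G$ at least $2\delta T-\ell\ge\delta T$ times. Such paths carry all but $o(1)$ of the mass of $\Pi|_{\{O<1-3\delta\}}$. By truncation, Proposition B.1 and Lemma A.2(3), the skeleton of this measure is lost.

Letting $\delta\downarrow0$ shows that the skeleton of $\Pi|_{\{O<1\}}$ is lost. Along the subsequence, Lemma D.1 now bounds the two upper limits by $\Psi(a)$ and $\log\Psi(a)$. The proposals and the first subsequence were arbitrary, so these bounds hold for the suprema over proposals. Let $a\downarrow c/\underline\kappa_d$. ∎

### E.2 Proof of Corollary 3.3

Sufficiency is Theorem 3.1 with $c=\infty$.

For necessity, suppose that $N\le cT^{d/2}r_T$ along a subsequence, with $c$ finite. By monotonicity in $N$ and Theorem 3.2, $\limsup H_T\le\Psi(a)$ along that subsequence for some finite $a$. By Lemma E.1,
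$$\Psi(a)\le\sup_{|A|\le a}\Pi(\omega_0\in A).$$
Choose $\epsilon>0$ such that the density of $\omega_0$ is at least $\epsilon$ on a set of volume $a+1$. The supremum is then at most $1-\epsilon$, so $\hat L^N/L$ cannot tend to one in probability. ∎
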